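# Minimum entropy of logarithmic transit times and the size of compartmental systems in equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy has been proposed as a measure of how predictable a compartmental system is, which raises the question of how predictable a system of given size can be. We answer it for the transit time $\mathcal T$ of open linear autonomous systems with $d$ compartments, that is, for phase-type distributions. For every $d$ and every pattern of connections, feedback included, we prove that

$$\mathbb H(\log\mathcal T)\ \ge\ d+\log\Gamma(d)-d\,\psi(d),$$

where $\mathbb H$ is differential entropy and $\psi$ is the digamma function. Equality holds only for a series of $d$ identical compartments. This is an entropy counterpart of the Aldous–Shepp theorem on least variance. The proof rests on an inequality for occupation times that counts each compartment once, however often it is visited. We also prove $\mathbb H(\log\mathcal T)\le 2+\log d$, which is optimal to within $0.43$ nats. As consequences, the entropy of a tracer curve bounds the number of compartments from below, and path entropy has a sharp lower bound when compartments are observed only in groups.

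## 1 Introduction

Compartmental models describe the flow of carbon, water and drugs through networks of well-mixed reservoirs. The network is rarely observed. Experiments usually yield a tracer curve or a transit-time distribution, from which the size and structure of a model have to be inferred.

Metzler and Sierra (2023) approached this problem by computing the entropy of a single particle's path and applying the maximum entropy principle (MaxEnt). They noted that MaxEnt cannot select the number of compartments, because more compartments always allow more entropy. Their examples also suggested that slow, heterogeneous systems carry an uncertainty that no model can remove. Both observations lead to one question: how small can the entropy of the observable behavior of a system with $d$ compartments be?

For variance the answer is classical. Aldous and Shepp (1987) proved that the squared coefficient of variation of the transit time is at least $1/d$, the value of the Erlang distribution. O'Cinneide (1991) extended this to the convex order, and Battagliola and Peralta (2026) solved the variance problem for matrix-exponential distributions with real poles. Such results give no lower bound on entropy, since a distribution with a few narrow peaks can have large variance and arbitrarily small entropy. Recirculating systems produce such peaks.

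For entropy, the closest results concern compartments in series. There, equal rates minimize the entropy at fixed mean (Karlin and Rinott 1981; Yu 2010, Theorem 15). For general systems, the steepest increase property (O'Cinneide 1999; Yao 2002) gives $tf(t)\le dF(t)$ for the transit-time density $f$ and distribution function $F$. This implies $\mathbb H(\log\mathcal T)\ge1-\log d$, whereas the Erlang value behaves like $-\frac12\log d$. In discrete time, Norris et al. (2017) obtained pointwise bounds of order $d/t$ in general and $\sqrt d/t$ for reversible chains. Kinetic uncertainty relations (Garrahan 2017; Hiura and Sasa 2021) involve the mean number of jumps, which feedback can make arbitrarily large at fixed $d$.

Here we determine the exact minimum of $\mathbb H(\log\mathcal T)$ for every $d$, without restrictions on the connections, and show that the minimizing model is unique up to speed and labeling.

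The paper is organized as follows. Section 2 collects the background. Section 3 contains the entropy bounds and their consequences for model identification, and Sect. 4 applies them to particular systems. We close with a discussion and conclusions. The upper bound is proved in the appendix.

## 2 Mathematical background: shape entropy and transit times

### 2.1 Entropy on a logarithmic time scale

We use natural logarithms and refer to Cover and Thomas (2006) for basic properties of entropy. For a positive random variable $W$ with density $q$, we call

$$\mathbb S(W):=\mathbb H(\log W)=\mathbb H(W)-\mathbb E[\log W]=-\mathbb E[\log(Wq(W))]$$

its *shape entropy*. It does not depend on the unit of time. All terms are finite if $q$ is bounded and decays exponentially, as transit-time densities do. If $J$ is a discrete random variable with finite entropy and $\mathbb S(W\mid J):=\mathbb H(\log W\mid J)$, then

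$$0\le \mathbb S(W)-\mathbb S(W\mid J)=\mathbb H(J)-\mathbb H(J\mid W)\le \mathbb H(J).\tag{1}$$

The Erlang distribution of order $d$ and unit rate has density $e_d(x)=x^{d-1}e^{-x}/\Gamma(d)$ and shape entropy

$$h_d:=d+\log\Gamma(d)-d\,\psi(d).$$

In particular $h_1=1+\gamma$, where $\gamma$ is Euler's constant. The sequence $h_d$ is strictly decreasing because $\psi'(x)>1/x$. Stirling's bounds for $\log\Gamma$ and $\psi$ give

$$0<h_d-\tfrac12\log\frac{2\pi e}{d}<\frac1{6d}.\tag{2}$$

### 2.2 Compartmental systems and the one-particle perspective

We follow the notation of Metzler and Sierra (2018, 2023) and consider

$$\frac{\mathrm d}{\mathrm dt}\mathbf x=\mathrm B\,\mathbf x+\mathbf u$$

on the compartments $S=\{1,\dots,d\}$, with constant input $\mathbf u\ge0$, $\mathbf u\neq0$. The rate from $j$ to $i\ne j$ is $B_{ij}\ge0$, the exit rate is $z_j=-\sum_iB_{ij}\ge0$, and $\lambda_j=-B_{jj}$. All systems in this paper are autonomous and *open*, meaning that $\mathrm B$ is constant and invertible. Principal submatrices of $\mathrm B$ then also describe open systems.

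A particle enters compartment $j$ with probability $\beta_j=u_j/\|\mathbf u\|$, where $\|\cdot\|$ is the $l_1$-norm. It moves as a Markov chain $X$ on $\widetilde S=S\cup\{d+1\}$ with rate matrix

$$\mathrm Q=\begin{pmatrix}\mathrm B&\mathbf 0\\ \mathbf z^T&0\end{pmatrix}.$$

Its transit time $\mathcal T$ is the time of absorption in $d+1$, with distribution function $F$ and density $f(t)=\mathbf z^Te^{t\mathrm B}\boldsymbol\beta$. The occupation time $O_j$ is the total time spent in $j$. Thus $\mathcal T=\sum_jO_j$ and $\mathbb E[O_j]=x_j^*/\|\mathbf u\|$, where $\mathbf x^*=-\mathrm B^{-1}\mathbf u$ is the equilibrium.

Put $p_j(t)=\mathbb P(X_t=j)$, $F_j(t)=\mathbb P(\mathcal T\le t\mid X_0=j)$ and $f_j=F_j'$, with $F_{d+1}\equiv1$ and $\beta_{d+1}=0$. Then

$$\mathbf p'=\mathrm Q\,\mathbf p,\qquad F=p_{d+1}=\sum_{j\in S}\beta_jF_j,\qquad f_j=\sum_{i\in\widetilde S,\ i\ne j}Q_{ij}(F_i-F_j).\tag{3}$$

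These functions extend to entire functions of $t$, and $f_j(t)>0$ for $t>0$ and $j\in S$.

A system has *feedback* if its flux graph contains a directed cycle. It is a *uniform series* if, after relabeling, $\beta_1=1$, $B_{21}=\dots=B_{d,d-1}=z_d$, and there are no other fluxes.

### 2.3 Tracer curves

If an impulse $\mathbf a\ge0$ is injected and the contents are read with weights $\mathbf c\ge0$, the *tracer curve* is $y(t)=\mathbf c^Te^{t\mathrm B}\mathbf a$. A standard rescaling reduces tracer curves to transit times.

**Lemma 1.** If $y\not\equiv0$, then $y/\int_0^\infty y$ is the transit-time density of an open system with at most $d$ compartments.

*Proof.* Let $\mathbf k^T=-\mathbf c^T\mathrm B^{-1}\ge0$. If $k_j=0$, then $\mathbf k^T\mathrm B=-\mathbf c^T$ forces $c_j=0$, and also $B_{ij}=0$ whenever $k_i>0$. Deleting all such $j$ therefore leaves $y$ unchanged. On the remaining compartments, the invertible matrix with entries $k_iB_{ij}/k_j$ has exit rates $c_j/k_j\ge0$. With inputs $k_ja_j$, its transit-time density is $y/(\mathbf k^T\mathbf a)$. ∎

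## 3 Entropy bounds and structural model identification

We proceed in three stages.

1. We reweight the transit-time distribution in favor of early exits and show that the resulting relative entropy controls a sum with one term per compartment.
2. A suitable family of weights turns this into the minimum entropy theorem, which we then extend to paths.
3. We add an upper bound and read both bounds as restrictions on the number of compartments.

### 3.1 An entropy inequality for occupation times

Let $\ell(s)=-\log(1-s)-s$ for $0\le s<1$, and $\ell(s)=\infty$ for $s\ge1$. On $[0,1)$ this function is convex and strictly increasing, with $\ell(0)=0$.

**Theorem 1.** Consider an open system with $d$ compartments. Let $g:(0,\infty)\to[0,\infty)$ be bounded, nonincreasing and continuously differentiable, with $\mathbb E[g(\mathcal T)]=1$. Then

$$\mathbb E\big[g(\mathcal T)\log g(\mathcal T)\big]\ \ge\ \sum_{j=1}^d\ell\Big(\mathbb E\big[O_j\,|g'(\mathcal T)|\big]\Big).\tag{4}$$

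*Proof.* Write $\rho=-g'$. Until Step 5, assume that $\rho$ has compact support in some interval $(0,t_1)$ and that $g(\infty)>0$.

*Step 1: an interpolating profile.* For $j\in\widetilde S$, $t\ge0$ and $0<v<1$, define

$$\mu_j(t)=\int_t^\infty\rho(r)\,p_j(r-t)\,\mathrm dr,\qquad A_t(v)=g(\infty)+\int_0^t\rho(r)\,\mathbf 1_{\{v\le F(r)\}}\,\mathrm dr,$$

$$G_t(v)=A_t(v)+\sum_{j\in\widetilde S}\mu_j(t)\,\mathbf 1_{\{v\le F_j(t)\}}.$$

One may think of $r$ as a deadline for leaving the system. The mass $\rho(r)\,\mathrm dr$ is placed at the particle's conditional probability of meeting the deadline, evaluated when time $t$ remains, or at entry if $r<t$. Then $G_t(v)-g(\infty)$ is the expected mass at or above $v$.

The profile $G_t$ is nonincreasing in $v$ and takes values between $g(\infty)$ and $g(0+)$. At the two ends of the time interval,

$$G_0\equiv g(\infty)+\int_0^\infty\rho F\,\mathrm dr=\mathbb E[g(\mathcal T)]=1,\qquad G_{t_1}=g\circ F^{-1}.\tag{5}$$

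By analyticity, any two of the $F_j$ are identical or agree at only finitely many points of $[0,t_1]$. We differentiate on the intervals between these points, where the order of the $F_j$ is fixed. The function $A_t(v)$ is jointly continuous and uniformly Lipschitz in $t$, with $\partial_tA_t(v)=\rho(t)\mathbf 1_{\{v\le F(t)\}}$ for $v\ne F(t)$. Hence Leibniz's rule applies to the integrals below. These integrals are continuous on all of $[0,t_1]$, so their differential inequalities can be integrated across the exceptional points.

*Step 2: a consequence of concavity.* Fix $t$ and suppress it in the notation. For a function $\Lambda$ on $[0,1]$, put

$$\mathcal D(\Lambda)=\rho\,\Lambda(F)+\sum_{j\in\widetilde S}\mu_j'\,\Lambda(F_j).$$

By Eq. (3), $\mu_j'=-\rho\beta_j-(\mathrm Q\boldsymbol\mu)_j$. Since the columns of $\mathrm Q$ sum to zero,

$$\mathcal D(\Lambda)=\rho\Big[\Lambda(F)-\sum_{j\in S}\beta_j\Lambda(F_j)\Big]-\sum_{j\in S}\mu_j\sum_{i\ne j}Q_{ij}\big[\Lambda(F_i)-\Lambda(F_j)\big].$$

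Suppose that $\Lambda$ is concave with supergradient $m_j$ at $F_j$. The first bracket is nonnegative by Jensen's inequality, and $\Lambda(F_i)-\Lambda(F_j)\le m_j(F_i-F_j)$. The last identity in Eq. (3) gives

$$\mathcal D(\Lambda)\ge-\sum_{j\in S}\mu_jf_jm_j.\tag{6}$$

*Step 3: growth of entropy.* Let $\eta(x)=x\log x$, and define

$$\mathcal E(t)=\int_0^1\eta(G_t(v))\,\mathrm dv,\qquad a_j(t)=G_t(F_j(t)).$$

On an interval of fixed order, label the compartments so that $F_1\le\dots\le F_d$, and put $F_0=0$. Then

$$\mathcal E=\sum_{j=1}^{d+1}\int_{F_{j-1}}^{F_j}\eta\Big(A_t(v)+\sum_{i\ge j}\mu_i\Big)\mathrm dv.$$

With $b_j=A_t(F_j)+\sum_{i>j}\mu_i$ and $\Lambda(v)=\int_0^v\eta'(G_t(w))\,\mathrm dw$, differentiation yields

$$\mathcal E'=\sum_{j\in S}f_j\big[\eta(b_j+\mu_j)-\eta(b_j)\big]+\mathcal D(\Lambda).$$

The function $\Lambda$ is concave because $G_t$ is nonincreasing. Even when some of the $F_j$ coincide,

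$$G_t(F_j+)\le b_j\le b_j+\mu_j\le a_j=G_t(F_j-).$$

Thus $\eta'(b_j)$ is a supergradient of $\Lambda$ at $F_j$. Moreover,

$$\eta(b+\mu)-\eta(b)-\mu\,\eta'(b)=(b+\mu)\,\ell\Big(\frac{\mu}{b+\mu}\Big),$$

and $a\mapsto a\,\ell(\mu/a)$ is nonincreasing. Equation (6) therefore gives $\mathcal E'\ge\sum_jf_ja_j\,\ell(\mu_j/a_j)$. Integrating and using Eq. (5), we obtain

$$\mathbb E\big[g(\mathcal T)\log g(\mathcal T)\big]\ge\sum_{j\in S}\int_0^{t_1}\ell\Big(\frac{\mu_j}{a_j}\Big)\,a_jf_j\,\mathrm dt.\tag{7}$$

*Step 4: each compartment has total weight at most one.* Fix $j\in S$ and let

$$\Pi_j(t)=\int_{F_j}^1G_t(v)\,\mathrm dv=\int_{F_j}^1A_t(v)\,\mathrm dv+\sum_{i\in\widetilde S}\mu_i\,(F_i-F_j)_+.$$

On an interval of fixed order, $F_i=F_j$ implies $f_i=f_j$. With $\Lambda(v)=-(v-F_j)_+$, we thus have

$$\Pi_j'=-f_jA_t(F_j)+\sum_{i\in\widetilde S:\,F_i\ge F_j}\mu_i\,(f_i-f_j)-\mathcal D(\Lambda).$$

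This $\Lambda$ is concave, with supergradient $-\mathbf 1_{\{F_i\ge F_j\}}$ at $F_i$. By Eq. (6) and $f_{d+1}=0$, the terms $\mu_if_i$ cancel, leaving

$$\Pi_j'\le-f_j\Big[A_t(F_j)+\sum_{i\in\widetilde S:\,F_i\ge F_j}\mu_i\Big]=-a_jf_j.$$

Since $\Pi_j(0)=1$ and $\Pi_j\ge0$,

$$\int_0^{t_1}a_jf_j\,\mathrm dt\le1.\tag{8}$$

*Step 5: conclusion.* By Eq. (8) and $\ell(0)=0$, Jensen's inequality applies to the measure $a_jf_j\,\mathrm dt$. The $j$th term of Eq. (7) is therefore at least $\ell(\int\mu_jf_j\,\mathrm dt)$. By the Markov property,

$$\int_0^\infty\mu_jf_j\,\mathrm dt=\int_0^\infty\!\!\int_0^\infty p_j(r)f_j(t)\rho(r+t)\,\mathrm dt\,\mathrm dr=\mathbb E[O_j\,\rho(\mathcal T)].$$

This proves Eq. (4) under the additional assumptions.

For general $g$, choose continuous functions $0\le\chi_n\uparrow1$ with compact support in $(0,\infty)$, and put

$$g_n(t)=g(\infty)+\frac1n+\int_t^\infty\chi_n\rho\,\mathrm dr.$$

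Apply Eq. (4) to $g_n/\mathbb E[g_n(\mathcal T)]$. By bounded convergence, the normalizing constants tend to $1$ and the left-hand sides converge. By monotone convergence, $\mathbb E[O_j(\chi_n\rho)(\mathcal T)]\to\mathbb E[O_j\rho(\mathcal T)]$, which finishes the proof. ∎

**Remark 1.** Theorem 1 contains the Aldous–Shepp inequality. Taking $g(t)$ proportional to $e^{-\theta t}$ and comparing terms of order $\theta^2$ as $\theta\downarrow0$ gives

$$\operatorname{Var}(\mathcal T)\ge\sum_{j=1}^d\Big(\frac{x_j^*}{\|\mathbf u\|}\Big)^2\ge\frac{(\mathbb E[\mathcal T])^2}{d}.$$

### 3.2 The minimum entropy system

**Theorem 2.** The transit time of every open system with $d$ compartments satisfies

$$\mathbb S(\mathcal T)\ge h_d,\qquad\text{that is,}\qquad \mathbb H(\mathcal T)\ge\mathbb E[\log\mathcal T]+h_d.$$

Equality holds if and only if the system is a uniform series.

*Proof. Step 1: transport to the Erlang distribution.* We compare entropies through the derivative of a monotone transport map, a familiar device for entropy inequalities (see, e.g., Rioul 2017). Define the smooth increasing bijection $\varphi$ of $(0,\infty)$ by

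$$\int_0^{\varphi(t)}e_d(x)\,\mathrm dx=F(t).$$

Then $V=\varphi(\mathcal T)$ has density $e_d$. Put $\kappa=\mathcal T\varphi'(\mathcal T)/\varphi(\mathcal T)>0$. Since $\mathcal Tf(\mathcal T)=\kappa\,Ve_d(V)$, the variable $\log\kappa$ is integrable and

$$\mathbb S(\mathcal T)=h_d-\mathbb E[\log\kappa].\tag{9}$$

*Step 2: the mean of $\kappa$ is at most one.* For $\theta>0$, let $g=(1+\theta)^de^{-\theta\varphi}$. From the distribution of $V$ we obtain $\mathbb E[g(\mathcal T)]=1$ and

$$\mathbb E\big[g(\mathcal T)\log g(\mathcal T)\big]=d\log(1+\theta)-\frac{d\,\theta}{1+\theta}=d\,\ell\Big(\frac\theta{1+\theta}\Big).$$

Theorem 1, the convexity of $\ell$ and $\sum_jO_j=\mathcal T$ now give

$$\ell\Big(\frac\theta{1+\theta}\Big)\ge\ell\Big(\frac1d\,\mathbb E\big[\mathcal T|g'(\mathcal T)|\big]\Big).$$

We have $\mathcal T|g'(\mathcal T)|=\theta(1+\theta)^d\kappa Ve^{-\theta V}$, and $\ell$ is strictly increasing. Hence

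$$\mathbb E\big[\kappa\,Ve^{-\theta V}\big]\le\frac{d}{(1+\theta)^{d+1}},\qquad\theta>0.$$

Integration over $\theta\in(0,\infty)$ yields $\mathbb E[\kappa]\le1$. By Eq. (9),

$$\mathbb S(\mathcal T)-h_d\ge\mathbb E[\kappa-1-\log\kappa]\ge0.$$

*Step 3: equality.* A uniform series has an Erlang transit time and attains the bound. Conversely, equality forces $\kappa=1$ almost surely. Then $\varphi(t)=\lambda t$ for some $\lambda>0$, so $\mathcal T$ is Erlang of order $d$ and rate $\lambda$.

A route from entry to exit through $m$ compartments makes $f(t)$ at least a positive multiple of $t^{m-1}$ near zero. A shortest route must therefore contain all $d$ compartments. Label them in its order. As there is no shortcut, $\beta_1=1$, $z_j=0$ for $j<d$, and $B_{ij}=0$ for $i>j+1$.

The Laplace transform of $f$ has a pole of order $d$ at $-\lambda$, so $\det(s\mathrm I-\mathrm B)=(s+\lambda)^d$. A backward flux would create a strongly connected class of at least two compartments. By the Perron–Frobenius theorem, the corresponding diagonal block has an algebraically simple eigenvalue, and hence at least two distinct eigenvalues. This is impossible. Thus $\mathrm B$ is bidiagonal, and all its diagonal entries equal $-\lambda$. ∎

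In a large network, only the compartments available to a single particle matter.

**Corollary 1.** If no particle can visit more than $D$ different compartments, then $\mathbb S(\mathcal T)\ge h_D$.

*Proof.* Let $J$ be the sequence of strongly connected classes that the particle visits, and fix a possible value of $J$. A particle can visit every compartment of these classes, so together they contain at most $D$ compartments. Restrict $\mathrm B$ to them, and treat every flux that skips a class as an unobserved outflow. The conditional density of $\mathcal T$ is proportional to the tracer curve of this system with input to the first class and exits observed from the last. Lemma 1, Theorem 2 and the monotonicity of $h_d$ give $\mathbb S(\mathcal T\mid J)\ge h_D$. Now apply Eq. (1). ∎

### 3.3 Path entropy when compartments are observed in groups

Measurable pools, such as litter or mineral soil, are seldom well mixed. Partition $S$ into *pools*, and suppose that only moves between pools and the final exit are seen. The observed path is

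$$\mathcal P^{\mathrm{obs}}=\big((Z_1,W_1),\dots,(Z_K,W_K)\big),$$

where $Z_k\subseteq S$ is the $k$th pool visited and $W_k$ is the duration of that visit. As in Metzler and Sierra (2023), its entropy is taken with respect to counting measure for the sequence $Z=(Z_1,\dots,Z_K)$ and Lebesgue measure for the durations $W=(W_1,\dots,W_K)$.

**Proposition 1.** For every open system and every partition into pools,

$$\mathbb H(\mathcal P^{\mathrm{obs}})\ge\mathbb H(Z)+\mathbb E\Big[\sum_{k=1}^K\big(\log W_k+h_{|Z_k|}\big)\Big].$$

Equality holds if every pool is a uniform series that is entered only at its first compartment and left only from its last.

*Proof.* Let $J=(J_1,\dots,J_K)$ list the compartments through which the successive pools are entered, and put $J_{K+1}=d+1$. Since $J$ determines $Z$,

$$\mathbb H(\mathcal P^{\mathrm{obs}})=\mathbb H(Z)+\mathbb H(W\mid Z)\ge\mathbb H(Z)+\mathbb H(W\mid J).$$

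Given $J$, the durations are independent by the strong Markov property. The density of $W_k$ is proportional to

$$\sum_{i\in Z_k}Q_{J_{k+1},i}\,\big(e^{t\mathrm B_{Z_k}}\big)_{i,J_k},$$

where $\mathrm B_{Z_k}$ is the principal submatrix on $Z_k$. Apply Lemma 1 and Theorem 2 to each of these densities and sum. Only finitely many different densities occur and $K$ has geometric tails, so all sums converge absolutely. In the stated equality case, the durations given $Z$ are already independent Erlang variables of orders $|Z_k|$. ∎

If all pools are single compartments, this is an identity and reproduces Proposition 1 of Metzler and Sierra (2023). If there is only one pool, it is the inequality of Theorem 2.

### 3.4 Maximum shape entropy

Shape entropy cannot be raised by slowing a system down. In fact, it is bounded above without any constraint on the rates.

**Theorem 3.** The transit time of every open system with $d$ compartments satisfies

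$$\mathbb S(\mathcal T)\le2+\log d.$$

Among systems without feedback, the supremum of $\mathbb S(\mathcal T)$ equals $1+\gamma+\log d$. It is approached by $d$ parallel compartments with equal inputs and widely separated rates.

The proof is given in the appendix. The second statement follows readily from a canonical form of Cumani (1982). The first shows that feedback can raise the supremum by at most $1-\gamma<0.43$ nats, whatever the size of the system.

### 3.5 The number of compartments

**Corollary 2.** Let $y\not\equiv0$ be a tracer curve of an open system with $d$ compartments, and let $W$ have density $y/\int_0^\infty y$. Then

$$d\ge\min\{n\ge1:h_n\le\mathbb S(W)\}>2\pi e\,e^{-2\mathbb S(W)}\qquad\text{and}\qquad d\ge e^{\mathbb S(W)-2}.\tag{10}$$

Moreover, every probability density $q$ on $(0,\infty)$ satisfies

$$-\mathbb E[\log(Wq(W))]\ge h_d.\tag{11}$$

*Proof.* Equation (10) follows from Lemma 1, Theorems 2 and 3, and Eq. (2). For Eq. (11), use in addition $-\mathbb E[\log q(W)]\ge\mathbb H(W)$. ∎

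The first inequality in Eq. (10) is attained for every $d$ by the outflow of a uniform series. Equation (11) can be used without knowing the entropy itself. If any forecast $q$, compartmental or not, has expected score below $h_n$, then every model with at most $n$ compartments is excluded.

## 4 Application to particular systems

### 4.1 Simple examples

Table 1 lists the bounds for several system sizes.

**Table 1.** Shape entropy of the transit time, in nats.

| $d$ | Minimum $h_d$ | Supremum without feedback | General upper bound |
|---|---|---|---|
| 2 | 1.154 | 2.270 | 2.693 |
| 3 | 0.925 | 2.676 | 3.099 |
| 4 | 0.767 | 2.964 | 3.386 |
| 5 | 0.647 | 3.187 | 3.609 |
| 10 | 0.284 | 3.880 | 4.303 |
| 100 | −0.882 | 6.182 | 6.605 |

Two systems with $d=2$ explain the form of Theorem 2.

First, $\mathbb E[\log\mathcal T]$ cannot be replaced by $\log\mathbb E[\mathcal T]$. Take two parallel compartments with equal inputs and rates $1$ and $L\ge1$. The mean transit time stays in $[1/2,1]$, while $\mathbb H(\mathcal T)\le1+\log2-\frac12\log L\to-\infty$.

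Second, the entropy of the full path has no lower bound in terms of $d$ and the transit-time distribution. Let both compartments have exit rate $1$, let them exchange material at rate $L$ in both directions, and let all input enter the first. Then $\mathcal T$ is exponential with unit rate for every $L$. By Theorem 2 of Metzler and Sierra (2023), however, the path entropy is $1+L(1-\log L)$, which tends to $-\infty$.

### 4.2 A global carbon-cycle model

Metzler and Sierra (2023) studied the five-compartment model of Emanuel et al. (1981), with all rates multiplied by an environmental factor $\xi$. The model has no feedback. Its longest route passes through four compartments: non-woody tree parts, woody tree parts, detritus and soil. Corollary 1 and Theorem 3 give

$$0.767\le\mathbb S(\mathcal T)\le3.187$$

for every choice of inputs and rates on this network. The factor $\xi$ adds $-\log\xi$ to both $\mathbb H(\mathcal T)$ and $\mathbb E[\log\mathcal T]$. A uniform acceleration of the carbon cycle therefore makes exit times more predictable in absolute terms, but leaves the distance from the lower bound unchanged.

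### 4.3 Model identification in a recirculating system

Take a uniform series of $d$ compartments and return a fraction $p$ of its outflow to the first compartment. The number $N$ of passages is geometric, and given $N$ the transit time is Erlang of order $Nd$. By direct calculation and Eq. (1),

$$\frac{\operatorname{Var}(\mathcal T)}{(\mathbb E[\mathcal T])^2}=p+\frac{1-p}{d},\qquad\mathbb S(\mathcal T)\le h_d+\mathbb H(N),$$

where $\mathbb H(N)=-\log(1-p)-p\log p/(1-p)$.

However large $d$ is, the lower bound that the variance gives for the number of compartments stays below $1/p$. The bound in Eq. (10) is at least $d\exp(-2\mathbb H(N)-1/(3d))$, which grows linearly in $d$. For $d=100$ and $p=0.05$, the variance shows that at least 17 compartments are needed, and the entropy shows that at least 66 are.

## 5 Discussion

The decomposition $\mathbb H(\mathcal T)=\mathbb E[\log\mathcal T]+\mathbb S(\mathcal T)$ separates the two sources of uncertainty that Metzler and Sierra (2023) saw in their examples. The first term measures slowness. The second is smallest for a series of identical compartments, and it comes within $0.43$ nats of its supremum when the compartments act in parallel on sufficiently different time scales. Equation (11) makes their suggested limit of predictability precise for transit times, since it holds for every forecast.

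The difficulty in Theorem 2 comes from feedback. Without it, the transit time is distributed as an Erlang variable of order $d$ multiplied by an independent factor (compare Yu 2010, proof of Theorem 15), and the bound follows by conditioning on that factor. This representation fails as soon as the Laplace transform has a nonreal pole. Conditioning on the sequence of jumps gives a bound in terms of the number of visits, which can be arbitrarily large. Equation (8) resolves this by limiting the weight of each compartment to one.

The results also apply to tracers in nonlinear systems at equilibrium, provided that the compartmental matrix at the equilibrium is invertible. They do not extend to arbitrary time-dependent rates, for which a single compartment can produce an arbitrarily narrow peak. Applications to data must also account for the sampling error in Eqs. (10) and (11), which we have not treated.

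We leave two questions open. The best constant in Theorem 3 for systems with feedback lies between $1+\gamma$ and $2$, and we have not determined it. Also, we proved only $\mathbb E[\kappa]\le1$. The pointwise inequality $\kappa\le1$, if true, would extend Theorem 2 to all Rényi entropies.

## 6 Conclusions

Among open linear autonomous systems with $d$ compartments and a given geometric mean transit time, the uniform series is the only one with minimal transit-time entropy. No arrangement of branches or feedback loops is more predictable. The shape entropy of every such system lies between $h_d$ and $2+\log d$.

Shape entropy depends only on the observed curve, so it is shared by all models that reproduce that curve. It can therefore be used to exclude models with too few compartments before MaxEnt is applied to choose among the remaining ones.

## Appendix A: Proof of the maximum entropy bound

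For $A\subseteq S$, write

$$P^A(s)=\det(s\mathrm I-\mathrm B_A)=\sum_kP^A_ks^k,\qquad P^\emptyset=1.$$

The principal minors of the nonsingular M-matrix $-\mathrm B$ are positive, so $P_k^A>0$ for $0\le k\le|A|$. All other coefficients are zero.

We use the standard cycle and path expansions of determinants and cofactors (Maybee et al. 1989). For $j\in A$,

$$P^A(s)=(s+\lambda_j)P^{A\setminus\{j\}}(s)-\sum_c\omega(c)\,P^{A\setminus c}(s),\tag{A.1}$$

where $c$ runs over the simple directed cycles in $A$ through $j$ of length at least two, and $\omega(c)\ge0$ is the product of the rates along $c$. Similarly,

$$\mathbb E[e^{-s\mathcal T}]=\frac{N(s)}{P^S(s)},\qquad N(s)=\sum_\pi\omega(\pi)\,P^{S\setminus\pi}(s),\tag{A.2}$$

where $\pi=(j_1,\dots,j_m)$ runs over the nonempty simple paths and $\omega(\pi)=\beta_{j_1}B_{j_2j_1}\cdots B_{j_mj_{m-1}}z_{j_m}\ge0$.

**Lemma A.1.** For $C\subseteq A\subseteq S$, the ratio $P^C_k/P^A_k$ is nonincreasing in $k\in\{0,\dots,|A|\}$.

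The proof also recovers the log-concavity of the coefficients $P^A_k$, which is known in a stronger form (Holtz 2005).

*Proof.* We use induction on $n=|A|$. The case $C=A$, which includes $n=0$, is trivial. Otherwise choose $j\in A\setminus C$ and put $A'=A\setminus\{j\}$. Differentiating the determinant $P^{A'}$ gives, for $1\le k\le n-1$,

$$\frac{k\,P^{A'}_k}{P^{A'}_{k-1}}=\sum_{i\in A'}\frac{P_{k-1}^{A'\setminus\{i\}}}{P_{k-1}^{A'}}.$$

The right-hand side is nonincreasing by the induction hypothesis. Hence $P^{A'}_{k-1}/P^{A'}_k$ is nondecreasing for $0\le k\le n-1$. In this range, Eq. (A.1) gives

$$\frac{P^A_k}{P^{A'}_k}=\lambda_j+\frac{P^{A'}_{k-1}}{P^{A'}_k}-\sum_c\omega(c)\,\frac{P_k^{A\setminus c}}{P_k^{A'}}.$$

This positive sequence is nondecreasing, again by the induction hypothesis, since $A\setminus c\subseteq A'$. Therefore

$$\frac{P^C_k}{P^A_k}=\frac{P^C_k}{P^{A'}_k}\cdot\frac{P^{A'}_k}{P^A_k}$$

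is nonincreasing for $k\le n-1$. For $k=n$ the left-hand side is zero. ∎

*Proof of Theorem 3. Step 1: general systems.* Write $P=P^S$ and $N(s)=\sum_kN_ks^k$. By Eq. (A.2) and Lemma A.1, the ratios $c_k=N_k/P_k$ satisfy

$$1=c_0\ge c_1\ge\dots\ge c_d=0.$$

The numbers $w_l=c_{l-1}-c_l$, $1\le l\le d$, thus form a probability vector.

Let $E$ be a unit exponential variable independent of $\mathcal T$, and put $Y=\log E-\log\mathcal T$. With $s=e^y$,

$$\mathbb P(Y\le y)=1-\frac{N(s)}{P(s)}=\sum_{l=1}^dw_lR_l(y),\qquad R_l(y):=\frac{\sum_{k\ge l}P_ks^k}{P(s)}.$$

Each $R_l$ has limits $0$ and $1$ at $-\infty$ and $+\infty$, and

$$\frac{\mathrm d}{\mathrm dy}\log\frac{R_l}{1-R_l}=\frac{\sum_{k\ge l}kP_ks^k}{\sum_{k\ge l}P_ks^k}-\frac{\sum_{k<l}kP_ks^k}{\sum_{k<l}P_ks^k}\ge l-(l-1)=1.$$

So $R_l$ is a distribution function with $R_l'\ge R_l(1-R_l)$. Its entropy is at most

$$-\int_0^1\log\big(v(1-v)\big)\,\mathrm dv=2.$$

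The law of $Y$ is a mixture of $d$ such distributions. Consequently,

$$\mathbb S(\mathcal T)=\mathbb H(Y\mid E)\le\mathbb H(Y)\le2+\log d.$$

*Step 2: systems without feedback.* Cumani (1982) showed that the transit-time distribution is then a mixture of at most $d$ distributions, each that of a sum of independent exponential variables. Let $W$ be such a sum, with mean $m$. Its Laplace transform satisfies $\mathbb E[e^{-sW}]\le(1+sm)^{-1}$ for $s\ge0$. The identity

$$\log t=\int_0^\infty\frac{e^{-s}-e^{-st}}{s}\,\mathrm ds$$

shows that $\mathbb E[\log W]$ is at least its value $\log m-\gamma$ for an exponential variable with mean $m$. Since the exponential distribution maximizes entropy at fixed mean, $\mathbb H(W)\le1+\log m$. Thus $\mathbb S(W)\le1+\gamma$, and Eq. (1) gives $\mathbb S(\mathcal T)\le1+\gamma+\log d$.

Finally, take $d$ parallel compartments with equal inputs and rates $\lambda_j=L^j$. By Eq. (1),

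$$\mathbb S(\mathcal T)=1+\gamma+\log d-\mathbb H(X_0\mid\mathcal T).$$

As $L\to\infty$, the integer nearest to $-\log\mathcal T/\log L$ equals $X_0$ with probability tending to one. By Fano's inequality the last term tends to zero. ∎
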